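# Semantic LLM Watermarking in Polynomial Time: A Gaussian Steering Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** A watermark survives paraphrasing if it is carried by the meaning of the text. The information-theoretically optimal scheme chooses a meaning first and then generates a text that has it, which an autoregressive model cannot do directly. We give a polynomial-time sampler that reproduces the law of any autoregressive model exactly while steering a black-box embedding of the whole text toward a Gaussian target. Under the conditions of a martingale central limit theorem, we determine the optimal false-positive exponent against all attacks that move the embedding by at most $r$: it is the Gaussian rate–distortion function. Our scheme attains it with a detector that knows neither the model nor the prompt. No embedding-based scheme does better, even with unlimited computation and a key adapted to the model. For general models, we obtain a false positive rate $e^{-\Omega(k)}$ whenever the influence of the tokens on the embedding is spread over $k$ directions. A query lower bound shows that this order is optimal for efficient samplers, even when the information-theoretic exponent is far larger.

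## 1 Introduction

A user who wants to hide the origin of a text from a Large Language Model (LLM) can ask another model to rewrite it. The rewrite may share few tokens and no sentence boundaries with the original. A watermark that is to survive must be detectable from the meaning alone. It should also leave the output law unchanged, be detectable without the model, and have a very small false positive rate (FPR).

He, Liu, Wang, Mao and Bu [1] found the fundamental limit when an attack preserves a semantic label $f(x)$ exactly. At FPR $\alpha$, the least Type-II error of a distortion-free scheme is
$$\sum_y \big(Q\{f(X)=y\}-\alpha\big)_+, \tag{1}$$
where $Q$ is the law of the text. Their optimal key specifies a label, and the sampler must produce a text with that label. They left efficient implementation to future work. Their sequel [2] also describes its sequence-level optima as primarily existential.

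The obstacle is that the meaning is known only once the text is complete. Selecting among $N$ independent complete samples gives power at most $N\alpha$, so an exponentially small FPR costs exponential time. Practical semantic watermarks work with smaller units such as sentences [5, 6, 7], and their guarantees are tied to those units. To our knowledge, no efficient distortion-free scheme has been shown to reach an exponentially small FPR for a black-box encoder of the whole text. Appendix A discusses related work.

We show that such a scheme exists and that it is optimal for a broad class of models. We also let the attack change the meaning by a bounded amount. The contributions are as follows.

- In Section 2, we formulate the problem and introduce the **influence matrix**, which records how each token moves the expected final embedding.
- In Section 3, we determine the **exact optimal FPR exponent** for regular models and show that it is attained in polynomial time by a distortion-free, model-agnostic scheme.
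- In Section 4, we give a dimension-free guarantee for **general models and encoders**, with a **matching query lower bound**. In particular, (1) has no general efficient implementation.
- In Section 5, we describe the algorithm, **GSWA** (Gaussian-Steering Watermarking Algorithm).

## 2 Preliminaries and Problem Formulation

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_1$ for the trace norm. A symmetric matrix $A$ has eigenvalues $\lambda_1(A)\ge\lambda_2(A)\ge\cdots$, positive part $A_+$ and pseudo-inverse $A^\dagger$. Logarithms are natural, $\log_+=\max\{\log,0\}$, and $\Phi$ is the standard normal distribution function.

**Model and Encoder.** The LLM and its prompt define a law $Q$ on $\mathcal V^T$, accessed through next-token prediction (NTP) queries $Q(\cdot\mid x_1^{t-1})$. An encoder $f$ maps texts to the ball of radius $B\ge1$ in $\mathbb R^d$ and is accessed as a black box. Let $\mu$ and $\Sigma$ be the mean and covariance of $f(X)$ under $Q$. Running times assume exact real arithmetic and linear algebra, exact sampling from standard distributions, and exact evaluation of $\Phi$ and $\Phi^{-1}$.

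**Watermarking Schemes.** A scheme consists of a joint law for a key $\zeta$ and a text $X$, and a detector $\gamma(y,\zeta)\in\{0,1\}$ that reads an embedding $y$. It is *$\epsilon$-distorted* if the law of $X$ is within $\epsilon$ of $Q$ in total variation, and *distortion-free* if $\epsilon=0$. It is *model-agnostic* if $\gamma$ and the law of $\zeta$ do not depend on $Q$, and the sampler receives $\zeta$ as input.

**Definition 1 (Attack of radius $r$).** An attack of radius $r$ is a randomized map from $X$ to a vector $Y$ with $\|Y\|\le B$ and $\|Y-f(X)\|\le r$. It may use $Q$, $f$, the description of the scheme and unlimited computation. It does not see the key or the sampler's private randomness.

This covers every rewriting whose embedding stays within $r$ of the original. The errors are
$$\beta_0=\sup_{\|y\|\le B}\Pr\{\gamma(y,\zeta)=1\},\qquad \beta_1=\sup_{\text{attacks of radius }r}\Pr\{\gamma(Y,\zeta)=0\}.$$
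As in [1], $\beta_0$ bounds the FPR for every text chosen independently of the key. For $r=0$ we recover the $f$-robust problem of [1].

**Optimization Problem.** We seek the largest exponent $\log(1/\alpha)$ for which $\beta_0\le\alpha$ and $\beta_1$ is small, both over all schemes and over efficient model-agnostic ones.

**Definition 2 (Influence matrix).** Let $M_t=\mathbb E_Q[f(X)\mid X_1^t]$ and $\Delta_t=M_t-M_{t-1}$. The influence matrix of the text and its tail sums are
$$S=\sum_{t=1}^T\Delta_t\Delta_t^\top,\qquad \rho_k(S)=\sum_{i>k}\lambda_i(S).$$

The matrix $S$ depends on the realized text, and $\mathbb ES=\Sigma$. By Ky Fan's principle, $\rho_k(S)$ is the minimum of $\sum_t\operatorname{dist}(\Delta_t,\mathcal U)^2$ over subspaces $\mathcal U$ of dimension at most $k$.

## 3 Jointly Optimal and Efficient Semantic Watermarking

In this section $d\to\infty$, the embedding is scaled to have variance $O(1)$ in each direction, and $Q,f,T,\mathcal V,B$ may all vary with $d$.

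**Definition 3 (Regular models).** A sequence of pairs $(Q,f)$ is *$L$-regular* if
$$\Sigma\preceq LI,\qquad \mathbb E\|S-\Sigma\|_1=o(d),\qquad \sum_t\mathbb E\|\Delta_t\|^4=o(d).$$

These are the usual conditions of a martingale central limit theorem: the quadratic variation concentrates and individual tokens have small influence.

**Example 1 (Pooled embeddings of a mixing model).** Suppose the context windows $\sigma_t=X_{t-w+1}^t$ form a Markov chain. Suppose also that, from any two states at time $t$, the laws of $\sigma_{t+n}$ are within $Ce^{-n/C}$ in total variation. Let $f(x)=T^{-1/2}\sum_t e(\sigma_t)$, where $\|e\|^2\le Cd$ and $\Sigma\preceq LI$.

Then $\Delta_t$ is a function of $(\sigma_{t-1},\sigma_t)$, and summing the mixing bound gives $\|\Delta_t\|^2=O(d/T)$. The correlations between the matrices $\Delta_t\Delta_t^\top$ decay exponentially. Hence both $\sum_t\mathbb E\|\Delta_t\|^4$ and $\mathbb E\|S-\Sigma\|_F^2$ are $O(d^2/T)$. Since $\|\cdot\|_1\le\sqrt d\,\|\cdot\|_F$, the pair is regular whenever $T/d\to\infty$.

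**Detectability–Robustness Trade-off.** For $0<r^2<\operatorname{tr}\Sigma$, the Gaussian rate–distortion function is
$$\mathsf R(\Sigma,r)=\frac12\sum_i\log_+\frac{\lambda_i(\Sigma)}{\theta^*},\qquad\text{where}\quad\sum_i\min\{\lambda_i(\Sigma),\theta^*\}=r^2. \tag{2}$$

**Theorem 1 (Optimal exponent, attained in polynomial time).** *Fix $0<c<L$ and $\delta>0$. Consider an $L$-regular sequence with $cd\le r^2<\operatorname{tr}\Sigma$, and write $\mathsf R=\mathsf R(\Sigma,r)$.*

1. *If $\log(1/\alpha)\le\mathsf R-\delta d$, then GSWA is distortion-free and has $\beta_0\le\alpha$ and $\beta_1\to0$. Its key law and detector depend only on $(d,\alpha,\delta,c,L)$. Generation and detection take expected time polynomial in $(T,|\mathcal V|,d,B)$, with degree depending on $(\delta,c,L)$.*
2. *If $\log(1/\alpha)\ge\mathsf R+\delta d$, then every $\epsilon$-distorted scheme with $\beta_0\le\alpha$ has $\beta_1\ge1-\epsilon-o(1)$. This includes inefficient schemes and schemes whose key and detector depend on $Q$.*
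3. *If $r^2\le d\,\lambda_d(\Sigma)$, then part 1 also holds against attackers who know the key.*

The proof is in Appendix C. Two remarks follow.

**First**, the converse covers the retrieval defense [10], in which the provider stores $f(X)$ and uses it as the key. For regular models, a key drawn before the prompt is known achieves the same first-order exponent as any use of the stored output.

**Second**, the theorem supports the principle of [1] that the auxiliary variable should adapt to the model. Our sampler extracts from the key a Gaussian vector fitted to $(\mu,\Sigma)$. The detector nevertheless needs no surrogate model, because the received embedding tells it where in the key to look.

## 4 General Models and the Limit of Efficient Designs

An encoder may have more dimensions than the text has tokens, and $S$ may point in different directions for different texts. The next result allows both. It uses a key $\zeta\sim N(0,I_d)$ and a linear detector.

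**Theorem 2 (Dimension-free guarantee).** *Let $B=1$, let $k\ge1$ be an integer, and let $0\le r<\sqrt\rho\le1$. Choose $\kappa>0$ with $a:=\sqrt\rho-r-\kappa>0$. There is a distortion-free sampler, running in time polynomial in $(T,|\mathcal V|,d,k)$, such that for every $Q$ and $f$ the detector $\gamma(y,\zeta)=\mathbb 1\{\langle\zeta,y\rangle\ge\kappa\sqrt k\}$ satisfies*
$$\beta_0\le e^{-\kappa^2k/2},\qquad \beta_1\le p+\frac{C}{a^4}\Big(\frac1k+\chi^{1/3}\Big).$$
*Here $p=Q\{\rho_{2k}(S)<\rho\}$, $\chi=\mathbb E\|S\|_F^2$, and $C$ is an absolute constant.*

The proof is in Appendix D. Suppose a constant amount of influence lies outside the top $2k$ directions and no direction dominates. Then the watermark has FPR $e^{-\Omega(k)}$ and tolerates attacks of constant radius.

Some condition like small $\chi$ is necessary. If an extra final token sets the embedding to zero with probability $1/2$, the tail sums shrink by at most a factor of four. Yet every distortion-free scheme then has $\beta_1\ge1/2-\beta_0$.

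Theorem 2 uses the spectrum of $S$, which can be much narrower than that of $\Sigma$. For efficient samplers this is unavoidable.

**Theorem 3 (Query lower bound).** *Let $k$ divide $d$. There are an encoder $f$ with $B=1$ and a family of models $\{Q_\pi\}$ on $\{\pm1\}^{2d+k}$ with the following properties.*

1. *Under every $Q_\pi$, $f(X)$ is uniform on $\{\pm d^{-1/2}\}^d$, and $S$ has exactly $k$ nonzero eigenvalues, all equal to $1/k$.*
2. *For each $r<1$, a distortion-free model-agnostic scheme with unlimited queries has $\beta_1=0$ and $\beta_0\le e^{-(1-r^2)d/2}$.*
3. *Suppose a model-agnostic scheme has $\beta_0\le\alpha$, makes at most $N$ NTP queries, and is $\epsilon$-distorted on the family. Then for some $\pi$, even without an attack,*
$$1-\beta_1\le(N+1)2^k\alpha+\epsilon.$$

The proof is in Appendix E. On this family, Theorem 2 applies with $\lfloor(1-r^2)k/4\rfloor$ in place of $k$ and $\rho=(1+r^2)/2$. For fixed $r<1$ and $k\ge\log d\to\infty$, the optimal polynomial-time exponent is therefore $\Theta(k)$, while the unrestricted exponent is $\Omega(d)$.

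For $k=1$, formula (1) vanishes at $\alpha=2^{-d}$, but attaining it with a key drawn in advance takes $\Omega(2^d)$ queries. This holds even though the law of the meaning is known exactly.

## 5 GSWA: Gaussian-Steering Watermarking Algorithm

**Steering the Embedding.** We draw each token by inverse transform sampling from one unit of a Brownian motion $W$. The expected final embedding then moves continuously, and
$$f(X)=\mu+\int_0^T g_s\,dW_s.$$
The vector $g_s$ can be estimated by completing the current prefix several times.

The sampler receives a target $Z\sim N(0,\Gamma)$ and makes $W$ drift so that this integral approaches $Z$. It tracks the part $U$ of the target that has not yet been reached, together with its conditional covariance $P$. The drift is linear in $U$, so it averages to zero and $W$ remains a Brownian motion. Once the variance of $U$ in some direction is used up, the sampler stops steering in that direction.

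Given an accuracy $\nu\in(0,1]$, set $n=\lceil4TB^2/\nu^2\rceil$ and $\eta=\nu^2/(8B^2)$. Let $J$ be the least integer with $(1-\eta)^{J/2}\le\eta/(4T|\mathcal V|)$. Use the grid $s_j=1-(1-\eta)^j$ for $0\le j\le J$, with $s_{J+1}=1$. Number the tokens $1,\dots,|\mathcal V|$.

**Procedure $\mathrm{Steer}(Z,\Gamma,\nu)$.** Initialize $U=Z$ and $P=\Gamma$. For $t=1,\dots,T$:

1. For each token $v$ of positive probability, let $\hat M(v)$ be the average of $f$ over $n$ independent $Q$-completions of $x_1^{t-1}v$. Put $z_0=-\infty$, $z_v=\Phi^{-1}(Q\{X_t\le v\mid x_1^{t-1}\})$, and
$$p_v(s,w)=\Phi\Big(\frac{z_v-w}{\sqrt{1-s}}\Big)-\Phi\Big(\frac{z_{v-1}-w}{\sqrt{1-s}}\Big).$$
2. Set $w=0$. For $j=0,\dots,J$, compute
$$\hat g=\sum_v\partial_wp_v(s_j,w)\,\hat M(v), \tag{A1}$$
and advance the clock from $s_j$ to $s_{j+1}$ by repeating the following update. Let $h$ be the orthogonal projection of $\hat g$ onto the range of $P$, and let $q=h^\top P^\dagger h$. Let $\tau$ be the smaller of $1/q$ and the time left until $s_{j+1}$, with $1/0=\infty$. Draw a fresh $\xi_0\sim N(0,1)$, advance the clock by $\tau$, and set
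$$\omega=\tau h^\top P^\dagger U+\sqrt{\tau(1-\tau q)}\,\xi_0, \tag{A2}$$
$$w\leftarrow w+\omega,\qquad U\leftarrow U-h\omega,\qquad P\leftarrow P-\tau hh^\top. \tag{A3}$$
3. Output the token $x_t=v$ for which $z_{v-1}<w\le z_v$.

**Proposition 4 (Exactness).** *Let $\Gamma\succ0$ and $Z\sim N(0,\Gamma)$. For every $Q$ and $f$, the output of $\mathrm{Steer}$ has law exactly $Q$. The procedure uses at most $nT|\mathcal V|$ completions and $T(J+1)+d$ updates.*

The proof is in Appendix B. Errors in $\hat M$ can reduce the power of the test, but they never distort the text. The sampler of Theorem 2 is $\mathrm{Steer}(\sqrt\theta\,\zeta,\theta I,1/k)$ with $\theta=\rho/k$. Theorem 1 needs a richer key.

**The Key.** Split the coordinates into $\ell=\lceil d/b\rceil$ blocks of size at most $b$, where $b=b(\delta,c,L)$ is a large constant. For each block $j$, the key contains an independent Poisson process $(\tau_{ji},A_{ji})_{i\ge1}$ with intensity $d\tau\,\psi_j(z)\,dz$. Here $\tau>0$ and $\psi_j$ is the product of standard Cauchy densities. For a positive density $p$ on the block, define
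$$E_j(p)=\min_i\frac{\tau_{ji}\,\psi_j(A_{ji})}{p(A_{ji})}. \tag{3}$$
By the mapping theorem, the pairs $(\tau_{ji}\psi_j(A_{ji})/p(A_{ji}),A_{ji})$ form a Poisson process with intensity $d\tau\,p(z)\,dz$. So $E_j(p)$ is standard exponential and the minimizing point has density $p$. This is the continuous Gumbel-max trick [16, 17].

Both sides use the grid $\Theta=\{c+i(L-c)/d:1\le i\le d\}$.

**Watermark Generation.**

1. Compute the empirical mean $\hat\mu$ and covariance $\hat\Sigma$ of $f$ on $\lceil d^2B^4\rceil$ unwatermarked texts.
2. Let $\theta$ be the least point of $\Theta$ with $\sum_i\min\{\lambda_i(\hat\Sigma),\theta\}\ge r^2-1$, or $L$ if there is none. Obtain $\Gamma$ from $\hat\Sigma$ by raising all eigenvalues below $\theta$ to $\theta$.
3. Draw $\tilde Z\sim N(\hat\mu,\Gamma)$ block by block. Block $j$ is the minimizing point in (3) for its conditional density $p_j$ given the earlier blocks.
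4. Output $\mathrm{Steer}(\tilde Z-\hat\mu,\Gamma,1)$.

**Watermark Detection.** Let $\varphi_{y,\theta}$ be the density of $N(y,\theta I)$, and let $y_j$ be the $j$th block of $y$. Compute
$$\Lambda_\theta(y)=-\sum_{j=1}^{\ell}\log E_j(\varphi_{y_j,\theta}).$$
Declare the text watermarked if
$$\max_{\theta\in\Theta}\Lambda_\theta(y)\ge\Lambda^*:=\frac b{b-1}\Big(\log\frac d\alpha+\ell\log b\Big). \tag{4}$$

## 6 Discussions

The semantic entropy in (1) does not determine what an efficient watermark can achieve. An efficient sampler can use variation in meaning that individual tokens predict, and the influence matrix measures this variation. For regular models it accounts for the entire information-theoretic exponent.

The results are theoretical. The polynomial costs are large, and we have not measured influence matrices of deployed models. Since exactness does not depend on $\hat M$, a learned predictor could replace the completions without introducing distortion.

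As in [1], distortion is defined for one text, averaged over the key. Using $K$ independent keys for $K$ texts multiplies the FPR by at most $K$. Finally, robustness is measured by the chosen encoder. Attacks that move the embedding far, such as long quality-preserving random walks [20], lie outside the guarantee.

## A Other Related Literature

Huang et al. [3] express the optimal robust Type-II error as a linear program over all texts. PASA [4] develops the $f$-robust formulation into an embedding-space scheme. SemStamp [5] and PMark [6] select sentences by their embeddings, and PMark has a distortion-free version. SemField [7] tests aggregated sentence embeddings against a Gaussian direction, so the detector in Theorem 2 has a known form. Yossef, Patashnik and Zamir [8] prove distortion-freeness and entropy-based detection guarantees for black-box generators. Zhao [9] steers an additive sketch in diffusion language models, at a cost in KL distortion.

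Several ingredients of GSWA are borrowed.

- Inverse transform sampling is used for watermarking in [11], and its Brownian form is Bass's embedding [12].
- Martingale embeddings give Gaussian couplings in [13]. See [22] for recent Wasserstein bounds for martingales. We need to run such a coupling from the Gaussian to the text, using only oracle access.
- A drift toward a secret that is invisible after averaging is the mechanism of Kyle's insider model [15].
- Freezing exhausted directions resembles the walk of Lovett and Meka [14].
- Biasing a sequential process using random completions appears in [19].

The lower bound uses a hidden random support, as do lower bounds for black-box steganography [21].

## B Proof of Proposition 4 and Analysis of Steering

### B.1 Exactness

In each update, $h$ lies in the range of $P$ and $\tau q\le1$. Hence $0\preceq P-\tau hh^\top\preceq P$. If $\tau q<1$, the range is unchanged. If $\tau q=1$, the rank drops by one, since $P^\dagger h$ enters the kernel. Every update thus reaches a grid point or lowers the rank, which gives the stated count.

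Let the *history* consist of the random seeds for all completions and the earlier increments $\omega$. It determines $P$, $h$ and $\tau$. We claim that $U\sim N(0,P)$ given the history. This holds initially. If it holds before an update, then $(U,\omega)$ is conditionally a centered Gaussian vector with
$$\operatorname{Var}\omega=\tau^2q+\tau(1-\tau q)=\tau,\qquad\operatorname{Cov}(U,\omega)=\tau PP^\dagger h=\tau h.$$
So $U-h\omega$ is independent of $\omega$ and has covariance $P-\tau hh^\top$. This proves the claim.

In particular, each increment is $N(0,\tau)$ given the history. By the strong Markov property, the increments have the same joint law as if they were read from a standard Brownian motion $(W_s)_{0\le s\le T}$ independent of the seeds. Token $t$ is the inverse transform of $W_t-W_{t-1}$, so $X\sim Q$. ∎

We work with this representation from now on. Let $\mathcal F_s$ be generated by the seeds and by $W$ up to time $s$. Let $\hat g_s$ and $h_s$ be the values in use at time $s$, and put
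$$m_s=\int_0^sh_u\,dW_u,\qquad P_s=\Gamma-\int_0^sh_uh_u^\top du,$$
$$H=\int_0^Th_sh_s^\top ds\preceq\Gamma,\qquad\hat G=\int_0^T\hat g_s\hat g_s^\top ds.$$
Then $h_s=\Pi_s\hat g_s$, where $\Pi_s$ projects onto the range of $P_s$. The claim above gives
$$Z=m_T+P_T^{1/2}\xi,\qquad\xi\sim N(0,I)\text{ independent of }\mathcal F_T. \tag{5}$$
An attack sees only $X$, so we may take $\xi$ independent of $(\mathcal F_T,Y)$.

Extend the martingale of Definition 2 by $M_s=\mathbb E[f(X)\mid\mathcal F_s]$. The function $p_v$ is the conditional probability that the current token will be $v$. Itô's formula therefore gives $dM_s=g_s\,dW_s$, where for $0\le u<1$
$$g_{t-1+u}=\sum_v\partial_wp_v(u,W_{t-1+u}-W_{t-1})\;\mathbb E_Q[f(X)\mid X_1^{t-1},X_t=v].$$
Put $G=\int_0^Tg_sg_s^\top ds$. Then $\mathbb E\operatorname{tr}G=\operatorname{tr}\Sigma\le B^2$.

### B.2 Three lemmas

**Lemma 5 (Approximation).** $\mathbb E\int_0^T\|\hat g_s-g_s\|^2ds\le\nu^2$.

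*Proof.* Define $\bar g$ like $g$, with the estimates $\hat M(v)$ in place of the conditional means. Then $\hat g$ is $\bar g$ frozen at the last grid point. The integral $\int_{t-1}^t(\bar g-g)\,dW$ equals $\hat M(X_t)-M_t$ minus its conditional mean given $\mathcal F_{t-1}$. Hence
$$\mathbb E\int_0^T\|\bar g-g\|^2ds\le TB^2/n\le\nu^2/4.$$
The function $\partial_wp_v$ solves the backward heat equation and is bounded away from time $1$. So $g$ and $\bar g$ are martingales on each interval $[t-1,t)$, and freezing does not increase the $L^2$ norm of $\bar g-g$. It remains to bound the error of freezing $g$.

Fix $t$ and let $F(u)=\mathbb E\|g_{t-1+u}\|^2$, which is nondecreasing. Each grid interval is at least $1-\eta$ times as long as the previous one. By orthogonality of martingale increments, the squared error of freezing on this token is
$$\int_0^1F-\sum_{j=0}^J(s_{j+1}-s_j)F(s_j)\le\eta\int_0^1F+\int_{s_J}^1F.$$
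The last integral is the least mean squared error of predicting $M_t$ at time $t-1+s_J$. Predict using the token whose cell contains the current value of $w$. This prediction is wrong only if a threshold $z_v$ separates the current and final values. Since $s_J\ge1/2$, each threshold does so with probability at most
$$\frac{\mathbb E|N(0,1-s_J)|}{\sqrt{2\pi s_J}}\le\sqrt{1-s_J}.$$
Summing over $t$, the squared error is at most $\eta B^2+4B^2T|\mathcal V|\sqrt{1-s_J}\le\nu^2/4$. The triangle inequality finishes the proof. ∎

The next lemma bounds the cost of abandoning exhausted directions. It holds on every path, whatever the order in which directions appear.

**Lemma 6 (Unsteered variation).**
$$\int_0^T\|\hat g_s-h_s\|^2ds=\operatorname{tr}\hat G-\operatorname{tr}H\le\operatorname{tr}(\hat G-\Gamma)_+.$$

*Proof.* The equality holds because $h_s$ is an orthogonal projection of $\hat g_s$. The kernels of $P_s$ increase with $s$. Choose an orthonormal basis $e_1,\dots,e_K$ of $\ker P_T$ adapted to this chain, and let $\sigma_j$ be the time at which $e_j$ enters.

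Before $\sigma_j$, the vector $e_j$ is orthogonal to $\ker P_s$, so $\langle e_j,h_s\rangle=\langle e_j,\hat g_s\rangle$. From $\sigma_j$ on, $\langle e_j,h_s\rangle=0$. Since $\hat g_s-h_s\in\ker P_s$,
$$\int_0^T\|\hat g_s-h_s\|^2ds=\sum_j\int_{\sigma_j}^T\langle e_j,\hat g_s\rangle^2ds=\sum_je_j^\top(\hat G-H)e_j.$$
Finally, $He_j=\Gamma e_j$, and $\sum_je_j^\top(\hat G-\Gamma)e_j\le\operatorname{tr}(\hat G-\Gamma)_+$. ∎

**Lemma 7 (Second moments).** *Let $N_s$ be a continuous square-integrable vector martingale, let $a_s$ be predictable, and put $A=\int_0^Ta_sa_s^\top ds$. Then*
$$\mathbb E\Big(\int_0^T\langle N_s,a_s\rangle\,dW_s\Big)^2\le\mathbb E[N_T^\top AN_T]. \tag{6}$$
*Moreover,*
$$\mathbb E\|G-S\|_F^2\le37\sum_t\mathbb E\|\Delta_t\|^4. \tag{7}$$

*Proof.* Jensen's inequality gives $\langle N_s,a_s\rangle^2\le\mathbb E[\langle N_T,a_s\rangle^2\mid\mathcal F_s]$. Integrating and using the Itô isometry gives (6).

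Let $G_t=\int_{t-1}^tg_sg_s^\top ds$. By Itô's formula,
$$\|\Delta_t\|^2-\operatorname{tr}G_t=2\int_{t-1}^t\langle M_s-M_{t-1},g_s\rangle\,dW_s.$$
By (6), its second moment is at most $4\mathbb E[\|\Delta_t\|^2\operatorname{tr}G_t]<\infty$. Expanding the square gives $\mathbb E(\operatorname{tr}G_t)^2\le6\mathbb E[\|\Delta_t\|^2\operatorname{tr}G_t]$. Cauchy–Schwarz then gives $\mathbb E(\operatorname{tr}G_t)^2\le36\,\mathbb E\|\Delta_t\|^4$.

The matrices $G_t-\Delta_t\Delta_t^\top$ are martingale differences. Both terms are positive semidefinite, so the squared Frobenius norm of each difference is at most $(\operatorname{tr}G_t)^2+\|\Delta_t\|^4$. Summing gives (7). ∎

## C Proof of Theorem 1

**Lemma 8.** *Consider an $L$-regular sequence, and run $\mathrm{Steer}$ with $\nu=1$. Suppose $\Gamma\succ0$ and $\Gamma\succeq\Sigma'$, where $\|\Sigma'-\Sigma\|_1\le1$. Then, uniformly in $\Gamma$ and $\Sigma'$,*
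$$\mathbb E\|\mu+m_T-f(X)\|^2=o(d),\qquad\mathbb E\big|\operatorname{tr}P_T-\operatorname{tr}(\Gamma-\Sigma')\big|=o(d).$$

*Proof.* Lemma 5 and Cauchy–Schwarz give
$$\mathbb E\|\hat G-G\|_1\le\mathbb E\int\|\hat g-g\|(\|\hat g\|+\|g\|)\,ds\le1+2\sqrt{Ld}.$$
By (7), $\mathbb E\|G-S\|_1\le\sqrt d\,\mathbb E\|G-S\|_F=o(d)$. Regularity now gives $\mathbb E\|\hat G-\Sigma'\|_1=o(d)$.

Since $\operatorname{tr}(\hat G-\Gamma)_+\le\|\hat G-\Sigma'\|_1$, Lemma 6 yields $\mathbb E\int\|\hat g-h\|^2ds=o(d)$. The two claims follow from Lemma 5 and the identities
$$\mu+m_T-f(X)=\int(h-g)\,dW,\qquad\operatorname{tr}P_T=\operatorname{tr}(\Gamma-\hat G)+\int\|\hat g-h\|^2ds.\qquad∎$$

Throughout this appendix, $c\le r^2/d\le\theta^*\le L$, so $\mathsf R\le\frac d2\log(L/c)$.

### C.1 Achievability

**Distortion.** Given $(\hat\mu,\hat\Sigma)$, the vector $\tilde Z$ has law $N(\hat\mu,\Gamma)$. Proposition 4 gives $X\sim Q$.

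**Running time.** Suppose $p/\psi_j\le K$ everywhere. To evaluate (3), scan the points in order of arrival and stop once $\tau_{ji}$ exceeds $K$ times the current minimum. This takes $O(K)$ points in expectation.

Every density we use is Gaussian in at most $b$ dimensions, with covariance between $cI$ and $(B^2+L)I$. If its mean is $u$, we can take $K=C_{b,c}(1+\|u\|^2+B^2+L)^b$. For the detector, $\|u\|\le B$. For the sampler, $u$ is Gaussian with polynomially bounded mean and covariance. The expected time is therefore polynomial.

**Type-I error.** For fixed $y$ and $\theta$, the variables $E_j(\varphi_{y_j,\theta})$ are independent standard exponentials. Since $\int_0^\infty x^{1/b-1}e^{-x}dx\le b$, we have $\mathbb Ee^{(1-1/b)\Lambda_\theta(y)}\le b^\ell$. Markov's inequality and a union bound over $\Theta$ give $\beta_0\le\alpha$.

**Type-II error.** We have $\mathbb E\|\hat\mu-\mu\|^2=O(d^{-2})$ and $\mathbb E\|\hat\Sigma-\Sigma\|_F^2=O(d^{-2})$. So with probability $1-o(1)$,
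$$\|\hat\mu-\mu\|\le1,\qquad\|\hat\Sigma-\Sigma\|_1\le1.$$
Condition on such estimates and write $\hat\lambda_i=\lambda_i(\hat\Sigma)$. By Lidskii's inequality, $\sum_i|\hat\lambda_i-\lambda_i(\Sigma)|\le1$. The first grid point at or above $\theta^*$ therefore passes the sampler's test, and the chosen $\theta$ satisfies
$$c\le\theta\le\theta^*+L/d,\qquad\sum_i\min\{\hat\lambda_i,\theta\}\ge r^2-1. \tag{8}$$

Evaluating (3) at the point chosen by the sampler gives, for every $y$,
$$E_j(\varphi_{y_j,\theta})\le E_j(p_j)\,\frac{p_j(\tilde Z_j)}{\varphi_{y_j,\theta}(\tilde Z_j)}.$$
The product of the $p_j$ is the density of $N(\hat\mu,\Gamma)$. With $Z=\tilde Z-\hat\mu$, we obtain
$$\Lambda_\theta(y)\ge\frac12\log\det\frac\Gamma\theta+\frac12Z^\top\Gamma^{-1}Z-\frac{\|\tilde Z-y\|^2}{2\theta}-\sum_j\log E_j(p_j). \tag{9}$$
Each $p_j$ depends only on earlier blocks, so the $E_j(p_j)$ are independent standard exponentials. Hence $\sum_j\log E_j(p_j)\le\sum_j(E_j(p_j)-1)=O_{\mathbb P}(\sqrt d)$. Also $Z^\top\Gamma^{-1}Z=d+O_{\mathbb P}(\sqrt d)$.

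By (5) and Lemma 8 with $\Sigma'=\hat\Sigma$,
$$\tilde Z-Y=P_T^{1/2}\xi+(f(X)-Y)+e,\qquad\|e\|=o_{\mathbb P}(\sqrt d).$$
We have $P_T\preceq(L+1)I$, and $\xi$ is independent of $(\mathcal F_T,Y)$. Thus $\|P_T^{1/2}\xi\|^2=\operatorname{tr}P_T+O_{\mathbb P}(\sqrt d)$, and the inner product of the first two terms is $O_{\mathbb P}(\sqrt d)$. Uniformly over attacks,
$$\|\tilde Z-Y\|^2\le\operatorname{tr}(\Gamma-\hat\Sigma)+r^2+o_{\mathbb P}(d). \tag{10}$$
By (8), $\operatorname{tr}(\Gamma-\hat\Sigma)=d\theta-\sum_i\min\{\hat\lambda_i,\theta\}\le d\theta-r^2+1$. The two quadratic terms in (9) therefore sum to at least $-o_{\mathbb P}(d)$. Using (8) again,
$$\Lambda_\theta(Y)\ge\frac12\sum_i\log_+\frac{\hat\lambda_i}\theta-o_{\mathbb P}(d)\ge\mathsf R-o_{\mathbb P}(d).$$
For $b$ large in terms of $(\delta,c,L)$, the threshold (4) satisfies $\Lambda^*\le\mathsf R-\delta d/2$ for large $d$. This proves part 1.

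If $r^2\le d\lambda_d(\Sigma)$, then $\theta^*\le\lambda_d(\Sigma)$, and (8) gives $\operatorname{tr}(\Gamma-\hat\Sigma)\le L+1$. Lemma 8 then gives $\|\tilde Z-f(X)\|=o_{\mathbb P}(\sqrt d)$. So (10) holds simultaneously for all $Y$ within $r$ of $f(X)$, with no independence assumption. This proves part 3.

### C.2 Converse

Apply Lemma 8 with $\Gamma=\Sigma'=\Sigma+I/d$, and put $V=\Sigma^{1/2}\Gamma^{-1/2}Z$. Then $\mathbb E\|V-Z\|^2\le1$. This couples $X\sim Q$ with $V\sim N(0,\Sigma)$ so that
$$\|f(X)-\mu-V\|=o_{\mathbb P}(\sqrt d). \tag{11}$$

We use Shannon's random coding bound, in the form stated in [18]. Let $(V,\hat V)$ have information density $\imath$. For every integer $K\ge1$ and all $s,\varrho>0$, there is a set $\mathcal C$ of at most $K$ points with
$$\Pr\{\operatorname{dist}(V,\mathcal C)>\varrho\}\le\Pr\{\|V-\hat V\|>\varrho\}+\Pr\{\imath>\log K-s\}+e^{-e^s}. \tag{12}$$

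Fix $u\in(0,1)$ with $u/(1-u)\le\delta/2$. Let $\theta'$ and $\mathsf R'$ be the level and rate in (2) for squared radius $(1-u)r^2$. The derivative of the rate with respect to $r^2$ is $-1/(2\theta^*)$, and $\theta'\ge(1-u)r^2/d$. Hence
$$\mathsf R'\le\mathsf R+\frac{ur^2}{2\theta'}\le\mathsf R+\frac{\delta d}4.$$

In an eigenbasis of $\Sigma$, write $V=\hat V+N$. The coordinates of the two summands are independent centered Gaussians, with variances $(\lambda_i-\theta')_+$ and $\min\{\lambda_i,\theta'\}$ respectively. Then
$$\|N\|^2=(1-u)r^2+O_{\mathbb P}(\sqrt d),\qquad\imath=\mathsf R'+\frac12\sum_{\lambda_i>\theta'}\Big(\frac{V_i^2}{\lambda_i}-\frac{N_i^2}{\theta'}\Big)=\mathsf R'+O_{\mathbb P}(\sqrt d).$$
Take $K=\lceil e^{\mathsf R+\delta d/2}\rceil$, $s=\log d$ and $\varrho^2=(1-u/2)r^2$. The right side of (12) tends to zero.

Translate $\mathcal C$ by $\mu$ and project it onto the ball of radius $B$. The projection does not increase distances to $f(X)$. Since $r-\varrho=\Omega(\sqrt d)$, (11) gives
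$$Q\{\operatorname{dist}(f(X),\mathcal C)>r\}=o(1).$$

The attack outputs a point of $\mathcal C$ within $r$ of $f(X)$ if there is one, and outputs $f(X)$ otherwise. For any $\epsilon$-distorted scheme, the union bound underlying (1) gives
$$\Pr\{\gamma(Y,\zeta)=1\}\le\sum_{y\in\mathcal C}\Pr\{\gamma(y,\zeta)=1\}+\epsilon+o(1)\le K\alpha+\epsilon+o(1).$$
Since $K\alpha\to0$, part 2 follows. ∎

## D Proof of Theorem 2

Run $\mathrm{Steer}(Z,\theta I,1/k)$ with $\theta=\rho/k$ and $Z=\sqrt\theta\,\zeta$. Proposition 4 gives exactness and the running time. The Gaussian tail bound gives the bound on $\beta_0$. The detector accepts when $\langle Z,Y\rangle\ge\kappa\sqrt\rho$.

Put $D=\operatorname{tr}H$ and $\hat\Delta_t=\int_{t-1}^t\hat g\,dW$. We have $H\preceq\theta I$, and Lemma 5 gives $\mathbb E\|m_T\|^2=\mathbb ED\le4$.

**Error terms.** Define
$$e_1=\langle P_T^{1/2}\xi,Y\rangle,\qquad e_2=\|m_T\|^2-D,\qquad e_3=\sum_t\|m_t-m_{t-1}\|^2-D,$$
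$$e_4=\int\langle M_s,h_s\rangle\,dW_s,\qquad e_5=\int\langle h_s,g_s-\hat g_s\rangle\,ds,$$
$$e_6=\Big(\sum_t\|\hat\Delta_t-\Delta_t\|^2\Big)^{1/2},\qquad e_7=\int\langle m_s,g_s\rangle\,dW_s.$$

By (5), $\mathbb Ee_1^2\le\theta$. By (6), $\mathbb Ee_4^2\le\theta$. Since $e_2=2\int\langle m_s,h_s\rangle\,dW_s$, (6) also gives $\mathbb Ee_2^2\le16\theta$. Applying this argument to each token and summing the orthogonal terms gives $\mathbb Ee_3^2\le16\theta$. Lemma 5 gives $\mathbb E|e_5|\le2/k$ and $\mathbb Ee_6\le1/k$.

For $e_7$, we may assume $\chi>0$, since otherwise $p=1$. As $\sum_t\|\Delta_t\|^4\le\|S\|_F^2$, (7) gives $\mathbb E\|G\|_F^2\le76\chi$. Stop the integral when $\|\int_0^sg_vg_v^\top dv\|$ reaches $\chi^{1/3}$. This happens with probability at most $76\chi^{1/3}$. By (6), the stopped integral has second moment at most $4\chi^{1/3}$.

Put $u=a^2/7$. By Markov's and Chebyshev's inequalities, outside an event of probability at most $p+Ca^{-4}(k^{-1}+\chi^{1/3})$ we have
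$$\rho_{2k}(S)\ge\rho\quad\text{and}\quad|e_i|\le u\text{ for all }i. \tag{13}$$
Assume (13) from now on.

**The steered variation is large.** Let $K=\dim\ker P_T$. The matrix $H$ equals $\theta I$ on this kernel. So if $K\ge k$, then $D\ge k\theta=\rho$.

Suppose $K<k$. The projection $\Pi_s$ changes during at most $K$ tokens. For every other token, $m_t-m_{t-1}=\Pi_{t-1}\hat\Delta_t$. Let $\mathcal U$ be spanned by $\ker P_T$ and the vectors $\hat\Delta_t$ of the exceptional tokens. Then $\dim\mathcal U\le2k$, and $\operatorname{dist}(\hat\Delta_t,\mathcal U)\le\|m_t-m_{t-1}\|$ for every $t$. Hence
$$\sqrt\rho\le\Big(\sum_t\operatorname{dist}(\Delta_t,\mathcal U)^2\Big)^{1/2}\le\sqrt{D+e_3}+e_6.$$
In both cases, $D':=D+3u\ge\rho$.

**The score is large.** Itô's product rule and the identity $\langle h_s,\hat g_s\rangle=\|h_s\|^2$ give
$$\langle m_T,f(X)\rangle=D+e_4+e_5+e_7.$$
By (5) and the bound on the attack,
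$$\langle Z,Y\rangle\ge\langle m_T,f(X)\rangle-r\|m_T\|+e_1\ge D'-r\sqrt{D'}-7u.$$
The function $x^2-rx$ is increasing for $x\ge r$, and $7u=a^2\le a\sqrt\rho$. Therefore
$$\langle Z,Y\rangle\ge\sqrt\rho\,(\sqrt\rho-r-a)=\kappa\sqrt\rho,$$
and the detector accepts. ∎

## E Proof of Theorem 3

Write a text as $(u,w,v)\in\{\pm1\}^d\times\{\pm1\}^d\times\{\pm1\}^k$, and define
$$f(u,w,v)_i=d^{-1/2}\,w_i\,v_{\lceil ik/d\rceil}.$$
For a permutation $\pi$ of $\{\pm1\}^d$, let $Q_\pi$ draw $u$ and $v$ independently and uniformly and set $w=\pi(u)$. An NTP query for coordinate $i$ of $w$ returns the point mass at $\pi(u)_i$. Every NTP query can thus be answered with at most one evaluation of $\pi$.

**Part 1.** The vector $w$ is uniform and independent of $v$, so $f(X)$ is uniform on the scaled cube. We have $M_t=0$ for $t\le2d$. The last $k$ increments have disjoint supports and squared norm $1/k$.

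**Part 2.** Let $\zeta$ be uniform on the scaled cube. Draw $v$ uniformly, choose $w$ so that $f=\zeta$, and find $u=\pi^{-1}(w)$ by exhaustive search. The output has law $Q_\pi$. Accept when $\|y-\zeta\|\le r$, so that $\beta_1=0$. For fixed $y$, acceptance forces $y\ne0$ and $\langle\zeta,y/\|y\|\rangle\ge\sqrt{1-r^2}$. Hoeffding's inequality gives the bound on $\beta_0$.

**Part 3.** Choose $\pi$ uniformly and independently of the key. Let $\mathcal A_\zeta$ be the set of $w$ for which some $v$ gives an accepted embedding. The Type-I constraint implies
$$\mathbb E|\mathcal A_\zeta|/2^d\le2^k\alpha.$$

Fix the key and the sampler's private randomness. Add one evaluation of $\pi$ at the first block of the output, and pad to exactly $\min\{N+1,2^d\}$ distinct evaluations. The answers form a uniformly random sequence of distinct points, even though the queries are adaptive. So some answer lies in $\mathcal A_\zeta$ with probability at most $(N+1)|\mathcal A_\zeta|/2^d$.

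If the output is accepted and lies in the support of $Q_\pi$, then such an answer has occurred. The output leaves the support with probability at most $\epsilon$. The power averaged over $\pi$ is therefore at most $(N+1)2^k\alpha+\epsilon$, and the same bound holds for some $\pi$. ∎
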